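# Worst-Case Error Bound Exponents for Sparse and Low Rank Quadratic Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the third order tensor of a quadratic complementarity problem controls the exponent $1/L$ of the natural residual error bound on compact sets. The worst case is taken over the matrix, the vector, and any number of additional variables that enter linearly. For every sparsity pattern that meets at least three slices, the worst value of $L$ is determined up to a fixed power by an explicit star packing number. A tensor with $K$ nonzero entries has $L\le 5^K$ in every dimension. For an individual tensor, $L$ is at most polynomial in its size when the slice rank is fixed, and at least exponential in the square root of the slice rank. Finally, among tensors with at least three independent quadratic components, we characterize the families that admit a constant exponent.

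**Keywords** error bound, quadratic complementarity problem, sparse tensor, slice rank, polar degree

**Mathematics Subject Classification** 90C33; 15A69; 14P10

## 1 Introduction

A quadratic complementarity problem (QCP) differs from a linear complementarity problem by one datum, a third order tensor. Three person games are a standard source of such problems [1]. When the tensor vanishes, a local Lipschitz error bound holds in every dimension [2]. In general only a Hölderian bound survives, and the tensor is responsible for the loss.

Explicit Hölder exponents for polynomial systems were obtained by Kollár [3] for isolated solutions, and by Li, Mordukhovich and Pham [4] and Kurdyka, Spodzieja and Szlachcińska [5] in general. Basu and Mohammad-Nezhad [6] removed the dependence on the number of constraints. All these exponents decay at least exponentially with the dimension. Dimension-free exponents are known for convex quadratic inequalities [7] and for one quadratic equation on a polyhedron [8].

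Hu, Wang and Huang [9] proposed to measure the exponent of a QCP by the sparsity of its tensor. They used an algebraic measure, the number $K$ of nonzero entries, and a geometric one, the least multilinear rank. Their polynomial reduction gives exponents such as $1/(3\cdot 6^{3n+2K})$ in dimension $n$. They also proved a natural residual bound for $R_0$ tensors, later extended by Pham and Nguyen [10], and asked for structured QCPs with constant exponents. Their estimates remain exponential in $n$ even for $K=1$, so they leave open how much of the loss is due to the tensor.

This article gives two-sided answers for both kinds of sparsity. Write the exponent as $1/L$, and take the worst case over all linear data and all enlargements of the tensor by zeros.

- **Algebraic sparsity.** We attach to each pattern $\mathcal S$ of nonzero entries a star packing number $\Psi(\mathcal S)$. If $\mathcal S$ meets at least three slices, then (Theorem 4.1)
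$$\tfrac12\,\Psi(\mathcal S)^{1/5}\le L(\mathcal S)\le 3\,\Psi(\mathcal S)^{33}.$$
For patterns that pack many large stars, in a sense made precise there, we also determine $\log L(\mathcal S)$ asymptotically.
- **Geometric sparsity.** A nonzero tensor of size $n$ and slice rank $\rho$ satisfies $2^{\sqrt\rho/2}\le L\le 1+2(8n)^\rho$ (Theorem 5.1). A family of tensors, each with at least three independent quadratic components, has a constant exponent if and only if, in a suitable basis, all components but one depend on boundedly many linear forms (Corollary 5.1).

Several tools are borrowed. The use of polar geometry for real Łojasiewicz exponents goes back to Gwoździewicz [11]. We use normalized blow-ups as in [12], and adapt the multiplicity estimate of Ein and Lazarsfeld [13] to two gradings. Our degree calculus is that of Strassen [14] and Heintz [15]. Lemma 5.1 is a version for real quadratic maps of a theorem of Chen and Ye [16].

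Section 2 fixes the notation. Section 3 bounds the exponent by polar degrees, independently of the linear constraints. Sections 4 and 5 treat algebraic and geometric sparsity, and Section 6 lists what remains open.

## 2 Preliminaries

For $\mathcal A=(a_{ijk})\in\mathbb R^{n\times n\times n}$, let $Q=(q_1,\dots,q_n)$ with $q_i(x)=\sum_{j,k}a_{ijk}x_jx_k$. The entries with first index $i$ form the $i$-th *slice*. Put $F(x)=Q(x)+Bx+c$. The solution set and the natural residual of the QCP are
$$\mathrm{SOL}=\{x: x\ge0,\ F(x)\ge0,\ x^{\mathsf T}F(x)=0\},\qquad r(x)=\|\min\{x,F(x)\}\|.$$
A *padding* of $\mathcal A$ is a tensor of size $N\ge n$ obtained by appending zero entries.

**Definition 2.1** Let $L(\mathcal A)$ be the infimum of the numbers $L\ge1$ with the following property. For every solvable QCP whose tensor is a padding of $\mathcal A$, and every compact set $X$, there is $\kappa>0$ such that
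$$\operatorname{dist}(x,\mathrm{SOL})\le\kappa\, r(x)^{1/L}\quad\text{for all }x\in X .$$
For a pattern $\mathcal S\subseteq\{1,\dots,n\}^3$, let $L(\mathcal S)$ be the supremum of $L(\mathcal A)$ over the tensors that vanish outside $\mathcal S$.

The other residual in [9] is $v(x)=\|[-x]_+\|+\|[-F(x)]_+\|+|x^{\mathsf T}F(x)|$. On compact sets, $v=O(r)$ and $r=O(\sqrt v)$. Using $v$ therefore changes $L$ by a factor of at most two.

For a polynomial map $f:\mathbb C^n\to\mathbb C^k$, let $D(f)$ be the degree of its graph. Parts (a)–(d) below are standard consequences of the Bézout inequality [14,15]. Part (e) is the bihomogeneous Bézout bound [17].

**Lemma 2.1**

(a) *For maps $f,g$ on the same space, $D((f,g))\le D(f)D(g)$.*

(b) *If $T$ is an affine map and $g(x)$ is an affine function of $(x,f(Tx))$, then $D(g)\le D(f)$.*

(c) *A system of affine equations in $(x,f(x))$ has at most $D(f)$ isolated solutions. A general system of $n$ such equations has exactly $D(f)$ solutions.*

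(d) *If $f$ is quadratic, then $D(f)\le 2^{\min\{n,k\}}$.*

(e) *A system of $s+m$ equations in $(z,w)\in\mathbb C^s\times\mathbb C^m$, of degree at most two in $z$ and at most one in $w$, has at most $2^s\binom{s+m}{s}$ isolated solutions.*

## 3 Error Bound via Polar Degrees

Until Proposition 3.1, $Q:\mathbb R^n\to\mathbb R^k$ is any polynomial map, and $d=n+k$. The conormal variety of its complex graph is
$$\mathcal N=\big\{\big((x,Q(x)),\,[-Q'(x)^{\mathsf T}\lambda:\lambda]\big): x\in\mathbb C^n,\ \lambda\in\mathbb C^k\setminus\{0\}\big\}\subset\mathbb C^d\times\mathbb P^{d-1}.$$
It is closed, smooth and irreducible, of dimension $d-1$. We write its points as $(u,[\eta])$. The form $\eta^{\mathsf T}du$ vanishes on $\mathcal N$.

Let $H_1,H_2$ be the hyperplane classes of $\mathbb P^d\times\mathbb P^{d-1}$. The *bidegrees* of an irreducible subvariety $Y$ of dimension $h$ are the numbers $H_1^bH_2^{h-b}\cdot Y$. Let $\delta=\delta(Q)$ be the largest bidegree of the closure $\overline{\mathcal N}$, that is, the largest affine polar degree of the graph. It is invariant under linear changes of coordinates in the source and the target of $Q$.

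**Lemma 3.1** *Let $E\subseteq\mathbb C^d$ be an affine subspace with affine coordinates $(s,c_1,\dots,c_a)$, so that its points are $u=u_0+sv_0+\sum_jc_jv_j$. Put $\sigma=\eta^{\mathsf T}v_0$ and $\alpha_j=\eta^{\mathsf T}v_j$. Let $p$ be a point of $\mathcal N\cap(E\times\mathbb P^{d-1})$ at which $s=0$ and $\sigma\ne0$. Then, near $p$ on this set,*
$$|s|^{\delta}\le\kappa\,\|\alpha/\sigma\|^{\delta+1}$$
*for some $\kappa>0$.*

*Proof* It suffices to treat one irreducible component $Y\ni p$ of $\overline{\mathcal N}\cap(\overline E\times\mathbb P^{d-1})$. Let $h=\dim Y$. One reaches $Y$ from $\overline{\mathcal N}$ by repeatedly passing to a component of a proper section of class $H_1$. Since $H_1$ and $H_2$ are nef, every bidegree of $Y$ is at most $\delta$.

Let $\Omega\subseteq Y$ be the open set where $u\in\mathbb C^d$ and $\sigma\neq0$. There $\eta^{\mathsf T}du=0$ reads
$$ds=-\sum_j(\alpha_j/\sigma)\,dc_j. \tag{1}$$
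If all $\alpha_j$ vanish on $Y$, then $s$ is constant on $\Omega$, hence zero.

Otherwise, let $\pi:Y'\to Y$ be the normalized blow-up of the ideal generated by the $\alpha_j$. This ideal pulls back to an effective Cartier divisor $\Gamma=\sum_i r_i\Gamma_i$. The sections $\alpha_j$ define a finite map $Y'\to Y\times\mathbb P^{a-1}$. If $M$ is the pull-back of the hyperplane class of $\mathbb P^{a-1}$, then $H_2=M+\Gamma$ on $Y'$. The classes $H_1,H_2,M$ are nef, and their sum is ample.

Hence for each $i$ there are $b,c,f\ge0$ with $b+c+f=h-1$ and $H_1^bH_2^cM^f\cdot\Gamma_i\ge1$. Products of nef classes are nonnegative on effective cycles, so
$$r_i\le H_1^bH_2^cM^f\cdot\Gamma\le H_1^bH_2^{c+1}M^f\le H_1^bH_2^{h-b}\le\delta. \tag{2}$$

Suppose that $\Gamma_i$ meets $\pi^{-1}(\Omega)$. At a general point of $\Gamma_i$, the variety $Y'$ is smooth and $\Gamma_i=\{t=0\}$ for a local coordinate $t$. By (1), $ds$ is divisible by $t^{r_i}$. Thus $s$ has a constant value $s_i$ along $\Gamma_i$, and $s-s_i$ vanishes there to order at least $r_i+1$. Remove from $\Omega$ the sets $\{s=s_i\}$ with $s_i\ne0$. The point $p$ remains.

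On $\pi^{-1}(\Omega)$, one of the functions $\alpha_j/\sigma$ is locally an equation $\varphi$ of $\Gamma$. By (2), $\delta(r_i+1)\ge(\delta+1)r_i$. So $s^\delta/\varphi^{\delta+1}$ has no polar divisor, and it is regular by normality. Since $\pi$ is proper and surjective, the estimate follows. ∎

**Theorem 3.1** *Let $\ell_1,\dots,\ell_m$ be affine functions on $\mathbb R^d$. Put $g_i(x)=\ell_i(x,Q(x))$ and $\psi=\max_i[g_i]_+$, and suppose that $Z=\psi^{-1}(0)$ is nonempty. For every compact set $X$ there is $\kappa>0$ such that*
$$\operatorname{dist}(x,Z)\le\kappa\,\psi(x)^{1/(\delta+1)}\quad\text{for all }x\in X.$$

*Proof* By compactness it suffices to work near a point $\bar x\in Z$. Put $\beta=1/(\delta+1)$. We claim that, for some $c>0$,
$$\|\gamma\|\ge c\,\psi(x)^{1-\beta} \tag{3}$$
whenever $x$ is near $\bar x$, $\psi(x)>0$, and $\gamma$ is a convex combination of the gradients $\nabla g_i(x)$ with $g_i(x)=\psi(x)$.

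Otherwise there are such pairs $(x^j,\gamma^j)$ with $x^j\to\bar x$ and $\|\gamma^j\|=o(\psi(x^j)^{1-\beta})$. We may assume that the active index set $I$ is fixed, and that the corresponding convex combinations $\xi^j$ of the vectors $\nabla\ell_i$ converge.

Let $E$ be the affine space on which the $\ell_i$, $i\in I$, agree, and let $s$ be their common value. The points $u^j=(x^j,Q(x^j))$ lie in $E$, and $0<s(u^j)=\psi(x^j)\to0$. So $s$ is nonconstant on $E$ and extends to coordinates as in Lemma 3.1. Then $(\xi^j)^{\mathsf T}v_0=1$, and $(\xi^j)^{\mathsf T}v_l=0$ for $l\ge1$.

The vector $\eta^j=\xi^j-(\gamma^j,0)$ is conormal to the graph at $u^j$. It satisfies $\sigma(\eta^j)\to1$ and $\alpha(\eta^j)=O(\|\gamma^j\|)$. Lemma 3.1, applied at the limit of $(u^j,[\eta^j])$, gives $\psi(x^j)^\delta=O(\|\gamma^j\|^{\delta+1})$. This contradiction proves (3).

For $x$ near $\bar x$, let $y$ minimize $\psi(y)^\beta+\frac{\beta c}{2}\|y-x\|$. Then $\|y-x\|\le\frac{2}{\beta c}\psi(x)^\beta$, so $y$ is also near $\bar x$. If $\psi(y)>0$, the first order optimality condition gives a convex combination $\gamma$ of active gradients with $\psi(y)^{\beta-1}\|\gamma\|\le c/2$. This contradicts (3). Hence $y\in Z$. ∎

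We return to QCPs. The next bound allows one component of $Q$ to be discarded, whatever its rank. It needs no $R_0$ assumption.

**Proposition 3.1** *Let $(q_1,\dots,q_n)$ be the quadratic map of $\mathcal A$, written in any linear coordinates of its source and target. Fix $i$, and put $C_i(\lambda,x)=\sum_{l\ne i}\lambda_lq_l(x)$. Then*
$$L(\mathcal A)\le1+2D(\nabla C_i).$$

*Proof* Padding does not change $D(\nabla C_i)$, so let $Q$ be the map of the padded tensor. For an index set $I$, let $\psi_I(x)$ be the largest of the numbers $|x_j|,[-F_j(x)]_+$ for $j\in I$ and $|F_j(x)|,[-x_j]_+$ for $j\notin I$. The zeros of $\psi_I$ solve the QCP. For $I=\{j:x_j\le F_j(x)\}$ we have $\psi_I(x)\le r(x)$.

Theorem 3.1 applies to each $\psi_I$ that has a zero. The remaining $\psi_I$ are bounded away from zero on compact sets. So the error bound holds with $L=\delta(Q)+1$.

A bidegree of $\overline{\mathcal N}$ counts its intersection points with $d-1$ general hyperplanes. These points all lie in the dense chart of $\mathcal N$ where $\lambda_i=1$. In this chart,
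$$q_l=\partial C_i/\partial\lambda_l\quad(l\ne i),\qquad Q'(x)^{\mathsf T}\lambda=\nabla q_i(x)+\nabla_xC_i .$$
Since $\nabla q_i$ is linear, the hyperplanes give affine equations in $(\lambda,x,\nabla C_i,q_i)$. Lemma 2.1 yields $\delta(Q)\le D((\nabla C_i,q_i))\le2D(\nabla C_i)$. ∎

**Corollary 3.1** *If $\mathcal A$ has $K\ge1$ nonzero entries, then $L(\mathcal A)\le5^K$.*

*Proof* The map $(u,v,w)\mapsto(vw,uw,uv)$ has $D\le5$. Indeed, a general section of its graph is an intersection of three quadrics, and three of their at most eight common points lie at infinity. If slice $i$ is nonzero, then $C_i$ has at most $K-1$ monomials. Lemma 2.1(a,b) gives $L(\mathcal A)\le1+2\cdot5^{K-1}$. ∎

## 4 Error Bounds via Sparsity

### 4.1 Star Packings

We identify a triple $(i,j,k)\in\mathcal S$ with the monomial $\lambda_ix_jx_k$ in the $2n$ indeterminates $\lambda,x$.

**Definition 4.1** A *star* of size $m\ge1$ consists of an indeterminate $v$, its *centre*, and monomials $vp_1,\dots,vp_m$ of $\mathcal S$ whose *petals* $p_1,\dots,p_m$ are pairwise coprime. It is a *row star* if $v$ is some $\lambda_i$, and a *variable star* otherwise. A *packing* is a family of stars no two of which share an indeterminate. If their sizes are $m_1,m_2,\dots$, its *weight* is $\prod_a(1+m_a)$.

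Let $\Phi(\mathcal S)\ge1$ be the largest weight of a packing. With $\mathcal S_i$ denoting $\mathcal S$ without its $i$-th slice, put
$$\Psi(\mathcal S)=\min_i\Phi(\mathcal S_i).$$

Let $\nu(\mathcal S)$ be the largest number of pairwise coprime monomials in $\mathcal S$. A packing has at most $\nu(\mathcal S)$ stars, and $2^{\nu(\mathcal S)}\le\Phi(\mathcal S)$.

### 4.2 Reduction along a Packing

Introducing a new variable for each product, as in [9], costs a constant factor per product. We instead treat whole blocks of products at once.

**Lemma 4.1** *The map $f(z,w,Y)=(wz^{\mathsf T},Yz)$ on $\mathbb C^s\times\mathbb C^m\times\mathbb C^{m\times s}$ satisfies $D(f)\le2^s\binom{s+2m}{s}$.*

*Proof* Put $v=Yz$, and take $s+m+sm$ general affine equations in $(z,w,Y,wz^{\mathsf T},v)$. Use $sm$ of them to express $Y$ as an affine function of $(z,w,wz^{\mathsf T},v)$. The other $s+m$ equations and the $m$ equations $v=Yz$ then have degree at most two in $z$ and at most one in $(w,v)$. Apply Lemma 2.1(c,e). ∎

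**Proposition 4.1** *If the monomials of a cubic form $C$ belong to $\mathcal S$, then*
$$D(\nabla C)\le2^{32\nu(\mathcal S)}\,\Phi(\mathcal S).$$

*Proof* Take a maximal family of pairwise coprime monomials of $\mathcal S$. Call the indeterminates occurring in it $z_1,\dots,z_\tau$, and call the others $y$. Then $\tau\le3\nu(\mathcal S)$, and every monomial of $\mathcal S$ contains some $z_a$. Thus
$$C=C_*+\sum_az_aP_a(y),$$
where the $P_a$ are quadratic forms and every monomial of $C_*$ has degree at least two in $z$.

Among the packings with centres in $z$ and petals in $y$, choose one of largest weight. Let $\omega_a$ be one plus the size of its star at $z_a$, with $\omega_a=1$ if there is no such star. Then $\prod_a\omega_a\le\Phi(\mathcal S)$.

*Claim.* For every monomial $z_ayy'$ of $\mathcal S$, one of $y,y'$ occurs in a chosen star whose centre $z_b$ satisfies $\omega_b\le4\omega_a$.

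Suppose not. Delete the petals containing $y$ or $y'$. There are at most two, and they belong to stars with $\omega_b>4\omega_a$. Now add the petal $yy'$ at $z_a$. The weight is multiplied by more than
$$\Big(1-\frac{1}{2\omega_a}\Big)\Big(1+\frac1{\omega_a}\Big)\ge1,$$
a contradiction. This proves the claim.

For $l\ge0$, let $U_l=\{a:2^l\le\omega_a<2^{l+1}\}$ and $u_l=|U_l|$. Let $W_l$ be the set of indeterminates in the petals of the chosen stars with centres indexed by $U_0\cup\dots\cup U_{l+2}$. Then
$$|W_l|\le\sum_{j\le l+2}2^{j+2}u_j. \tag{4}$$
By the claim,
$$\sum_{a\in U_l}z_aP_a(y)=w^{\mathsf T}Y(y)\,z_{U_l},$$
where $w$ lists $W_l$ and $Y(y)$ is a matrix of linear forms. The $y$-derivatives of this expression are linear combinations of the entries of $wz_{U_l}^{\mathsf T}$ and $Y(y)z_{U_l}$.

The map $\nabla_zC$ has $\tau$ components, and $\nabla_yC_*$ depends on $\tau$ indeterminates. Each therefore has $D\le2^\tau$. Lemmas 2.1 and 4.1 give
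$$D(\nabla C)\le8^\tau\prod_l\binom{u_l+2|W_l|}{u_l}.$$

For $t>0$ we have $\binom{u+m}{u}\le t^{-u}(1+t)^{u+m}\le(1+1/t)^u\exp(tm)$. Take $t=2^{-l-6}$ in the $l$-th factor. Then $1+1/t\le65\cdot2^l$, and (4) gives
$$\sum_l2^{-l-5}|W_l|\le\sum_j2^{j-3}u_j\sum_{l\ge j-2}2^{-l}\le\tau .$$
Since $\prod_l2^{lu_l}\le\prod_a\omega_a$, we obtain $D(\nabla C)\le(520\exp(1))^\tau\,\Phi(\mathcal S)$. Finally, $(520\exp(1))^3<2^{32}$. ∎

### 4.3 Systems with Small Exponents

A homogeneous quadratic map $G$ is a *restriction* of $Q$ if $G=M\circ Q\circ T$ for real linear maps $M,T$. A *system over $G$* is a finite set of real affine equations in $(u,G(u),w)$, where $w$ is a vector of additional unknowns.

**Definition 4.2** An *amplifier of order $m$* over $G$ is a system over $G$ with two distinguished unknowns $t,t'$ and a base solution at which $t=t'=0$, such that:

(i) the base solution is isolated among the real solutions with $t'=0$;

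(ii) for each small real $t$ there is a real solution with $t'=O(|t|^m)$, and these solutions tend to the base solution as $t\to0$.

Given amplifiers of orders $m_1,m_2$ over $G_1,G_2$, identify the unknown $t'$ of the first with the unknown $t$ of the second. This gives an amplifier of order $m_1m_2$ over the direct sum $G_1\oplus G_2$.

**Lemma 4.2** *If a restriction of the quadratic map of $\mathcal A$ carries an amplifier of order $m$, then $L(\mathcal A)\ge m$.*

*Proof* Use the unknowns $(x,y,u,w)$. Take $Q(x)-y=0$ as the first $n$ equations. Append $x=Tu$, the equations of the amplifier with $G(u)$ replaced by $My$, and $t'=0$. Add unused unknowns or trivial equations to make the system square. Translate the unknowns so that the base solution is strictly positive.

The tensor of the resulting map $F$ is a padding of $\mathcal A$. Near the base solution, $r=\|F\|$ and the solutions of the QCP are the zeros of $F$. By (i), these zeros all have $t=0$ in the untranslated coordinates. By (ii), there are points with residual $O(|t|^m)$ at distance at least $|t|$ from the solution set. ∎

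Part (a) below is the classical chain of powers. Parts (b) and (c) force such a chain with only a few equations, through a sum of squares.

**Lemma 4.3** *There is an amplifier*

(a) *of order $m+1$ over $(u_1^2,u_1u_2,\dots,u_1u_m)$, for $m\ge1$;*

(b) *of order $2p-2$ over $(\|u\|^2,\|u'\|^2,(u'')^2)$, where $u,u'\in\mathbb R^p$, $u''\in\mathbb R$ and $p\ge3$;*

(c) *of order $m^g$ over a direct sum of $g+2$ quadratic forms of rank at most $2g^2m$, for $g\ge2$ and $m\ge1$.*

*Proof* (a) Take $u_1=t$, $u_{j+1}=u_1u_j$ for $j<m$, and $t'=u_1u_m$.

(b) Put $m=p-2$ and consider
$$\sum_{j=0}^my_j^2=y_0,\qquad\sum_{j=0}^{m-1}y_jy_{j+1}=ty_0,\qquad t'=1-y_0-t^2. \tag{5}$$
The base solution has $y_0=1$ and all other unknowns zero. The quadratic parts of (5) are linear combinations of
$$t^2,\qquad q=t^2+\sum_jy_j^2,\qquad q-ty_0+\sum_jy_jy_{j+1}.$$
The last two are positive semidefinite forms in $p$ variables, hence sums of $p$ squares of linear forms. So (5) can be written as a system over the stated map.

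With $y_{m+1}=0$, the equations (5) imply
$$\sum_{j=0}^m(y_{j+1}-ty_j)^2=(1+t^2)y_0-2t^2y_0-y_0^2=y_0t'.$$
If $t'=0$, then $y_j=t^jy_0$ and $t^{m+1}y_0=0$. This gives (i).

For (ii), put $\sigma_l=\sum_{j=0}^l\theta^{2j}$. Substitution shows that
$$y_j=\frac{\theta^j}{\sigma_m},\qquad t=\frac{\theta\sigma_{m-1}}{\sigma_m},\qquad t'=\frac{\theta^{2m+2}\sigma_{m-1}}{\sigma_m^2}$$
solves (5). Since $t=\theta+O(\theta^3)$, the order is $2m+2=2p-2$.

(c) Let $Y\in\mathbb R^{gm+1}$ have entries $y_0$ and $y_{a,j}$, where $1\le a\le g$ and $1\le j\le m$. Write $y_{a,0}=y_0$. Take further vectors $Y_1,\dots,Y_g$ of the same length, and scalars $t=t_1,\dots,t_{g+1}=t'$. Impose
$$\|Y\|^2=1,\qquad Y^{\mathsf T}Y_a=t_a\quad(1\le a\le g),\qquad\sum_{a=1}^g(\|Y_a\|^2-t_a^2)=0. \tag{6}$$
The $g+2$ quadratic parts have rank at most $g(gm+2)\le2g^2m$. Linear equations allow each of them to have its own variables. Expanding $\sum_a\|Y_a-t_aY\|^2$ shows that (6) is equivalent to $\|Y\|=1$ and $Y_a=t_aY$.

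Now equate $y_{a,j}$ with the entry of $Y_a$ in the position of $y_{a,j-1}$, and set $t_{a+1}=y_{a,m}$. These linear equations give $y_{a,j}=t_a^jy_0$ and $t_{a+1}=t_a^my_0$. The base solution has $y_0=1$, and (i) follows. For small $t$, the implicit function theorem solves $\|Y\|^2=1$ for $y_0$ near $1$, which gives (ii). ∎

### 4.4 The Exponent of a Pattern

**Theorem 4.1** *Let $\mathcal S\subseteq\{1,\dots,n\}^3$ be nonempty, and write $\Phi,\Psi,\nu$ for its parameters.*

(a) *We have $L(\mathcal S)\le3\Psi^{33}$. If $\mathcal S$ meets at least three slices, then also $L(\mathcal S)\ge\frac12\Psi^{1/5}$.*

(b) *For every integer $g\ge2$,*
$$(4g^2)^{-\nu}(n+1)^{-g}\,\Phi^{g/(g+2)}\le L(\mathcal S)\le3\cdot2^{32\nu}\,\Phi .$$
*Hence $\log L(\mathcal S)=(1+o(1))\log\Phi$ along every sequence of patterns with $\nu+\log(n+1)=o(\log\Phi)$.*

*Proof* Write $L=L(\mathcal S)$. Propositions 3.1 and 4.1 give, for every $i$,
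$$L\le1+2^{32\nu(\mathcal S_i)+1}\Phi(\mathcal S_i).$$
Both upper bounds follow, since $2^{\nu(\mathcal S_i)}\le\Phi(\mathcal S_i)\le\Phi$ and $\nu(\mathcal S_i)\le\nu$.

For the lower bounds, we choose a packing and set all entries outside it to zero. Then $Q$ is a direct sum over the stars. A variable star of size $m$ with unit entries restricts to the map in Lemma 4.3(a). For a row star of size $m$, identify the two factors of each petal. By choosing the entries in $\{0,\pm1\}$, we obtain any prescribed form of rank at most $m$. The orders of amplifiers built on disjoint sets of stars multiply, and Lemma 4.2 applies to their product. In particular, $L\ge2$.

(a) Choose a slice $i$ that carries a largest row star of $\mathcal S$, and take an optimal packing of $\mathcal S_i$. Let $V$ be the weight of its variable stars, and let $m_1\ge\dots\ge m_k$ be the sizes of its row stars. If $k=0$, then $\Psi\le V\le L$. So assume $k\ge1$.

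Split the row stars into consecutive triples. The $j$-th complete triple carries an amplifier of order at least $1+m_{3j-1}$. This follows from Lemma 4.3(b) if $m_{3j-1}\ge3$. Otherwise, three squarings give order $8$. Therefore
$$L\ge V\prod_{j\le k/3}(1+m_{3j-1}).$$
The size $m_{3j-1}$ bounds the sizes with indices $3j-1$, $3j$ and $3j+1$. At most two indices are not covered in this way. Hence
$$\Psi\le\Phi(\mathcal S_i)\le(1+m_1)^2L^3. \tag{7}$$

Put $p=\lfloor(m_1-2)/3\rfloor$. We show that $p\le L/2+1$. This is clear if $p\le2$, so let $p\ge3$. By the choice of $i$, two different slices carry row stars of size $m_1$. Pick a monomial in a third slice. It meets at most two petals of each of these stars. Keep $p$ petals of the first star that avoid it. They meet at most $2p$ petals of the second star, so at least $m_1-2-2p\ge p$ petals of the second remain.

We have packed three row stars of sizes $p,p,1$. Lemma 4.3(b) gives $L\ge2p-2$, as required. It follows that
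$$1+m_1\le3p+5\le\tfrac32L+8\le\tfrac{11}2L.$$
Now (7) gives $\Psi\le(2L)^5$.

(b) Take an optimal packing of $\mathcal S$, and let $V$ be the weight of its variable stars. Sort its row stars by decreasing size and split them into consecutive groups of $g+2$. Let $p_j$ be the least size in the $j$-th complete group. If $p_j\ge2g^2$, apply Lemma 4.3(c) with $m=\lfloor p_j/(2g^2)\rfloor\ge(1+p_j)/(4g^2)$. Otherwise leave the group unused. This gives
$$L\ge V\prod_j\Big(\frac{1+p_j}{4g^2}\Big)^g\ge(4g^2)^{-\nu}\,V\prod_j(1+p_j)^g .$$
The sizes in the first group are at most $n$, and $p_j$ bounds the sizes in group $j+1$. Thus $\Phi\le V(n+1)^{g+2}\prod_j(1+p_j)^{g+2}$, and the lower bound follows. For the last assertion, take logarithms, pass to the limit along the sequence, and then let $g\to\infty$. ∎

*Example 4.1* The diagonal pattern with $K$ entries has $L\ge2^K$, by repeated squaring. This is the phenomenon intended in [9, Example 4.1]; the identity matrix used there has to be replaced by one that couples consecutive variables. With Corollary 3.1, the worst value of $L$ for $K$ nonzero entries lies between $2^K$ and $5^K$.

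*Example 4.2* Suppose that every quadratic term contains one of $x_1,\dots,x_s$, so that $\mathcal S=\{(i,j,k):j\le s\}$. One can pack $s$ variable stars of size $\lfloor n/s\rfloor$. Conversely, $\nu\le s$ and a packing has at most $2n$ petals, so $\Phi\le(1+2n/s)^s$. Hence
$$(n/s)^s\le L(\mathcal S)\le3\,(2^{34}n/s)^s .$$
For fixed $s$, the worst exponent has exact order $n^{-s}$.

## 5 Error Bounds via Rank

We now fix a tensor rather than a pattern. Let $W=\operatorname{span}\{q_1,\dots,q_n\}$, and write $Q(x,x')$ for the symmetric bilinear map with $Q(x,x)=Q(x)$.

**Definition 5.1** The *slice rank* $\rho(\mathcal A)$ is the least value of $a+b$ such that a subspace of $W$ of codimension $a$ vanishes on a subspace of $\mathbb R^n$ of codimension $b$. The *essential rank* $e(\mathcal A)$ is the least $e$ such that a subspace of $W$ of codimension at most one consists of quadratic forms in $e$ fixed linear forms.

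This version of slice rank is adapted to quadratic maps. It is at most each of the three multilinear ranks, and so at most the parameter $\operatorname{mrank}(\mathcal A)$ of [9].

Chen and Ye [16] bound the slice rank of a third order tensor quadratically in its subrank. We need the same map to act on the last two modes, and give a direct proof.

**Lemma 5.1** *Let $Q\ne0$, and let $s$ be the largest integer such that $(u_1^2,\dots,u_s^2)$ is a restriction of $Q$. Then $\rho(\mathcal A)\le4s^2$.*

*Proof* Choose vectors $v_1,\dots,v_s$ and linear functionals $f_1,\dots,f_s$ such that $f_a(Q(v_b,v_c))$ is $1$ for $a=b=c$ and $0$ otherwise. Put
$$V_0=\{v:f_a(Q(v,v_b))=0\text{ for all }a,b\},\qquad U_0=\operatorname{span}\{Q(v_a,v_b)\}.$$
For $v\in V_0$ we have $Q(v)\in U_0+\operatorname{span}_b\{Q(v,v_b)\}$. Otherwise some functional $f$ annihilates this space and has $f(Q(v))=1$. Adjoining $v$ and $f$, and replacing $f_a$ by $f_a-f_a(Q(v))f$, would then increase $s$.

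Choose $v_0\in V_0$ at which the vectors $Q(v_0,v_b)$ have maximal rank $h$ modulo $U_0$. We may assume that the first $h$ are independent. For $v\in V_0$ near $v_0$,
$$Q(v)\equiv\sum_{b\le h}c_b(v)\,Q(v,v_b)\pmod{U_0}$$
with analytic coefficients $c_b$. Let $U=U_0+\operatorname{span}_{b\le h}\{Q(v_0,v_b)\}$. Substitute $v_0+\varepsilon v$ and compare the coefficients of $\varepsilon^2$ modulo $U$. This gives
$$Q(v)\equiv\sum_{b\le h}\big(c_b'(v_0)v\big)\,Q(v,v_b)\pmod U\qquad\text{for all }v\in V_0 .$$
So $Q$ maps a subspace of codimension at most $s^2+s$ into $U$. As $\dim U\le s(s+1)/2+s$, we get $\rho\le(3s^2+5s)/2\le4s^2$. ∎

**Lemma 5.2** *Let $G=(g_0,g_1,g_2)$ consist of linearly independent real quadratic forms, and let $p\ge1$. Suppose that every form in their span, other than the multiples of $g_0$, has rank greater than $24p$. Then $G$ restricts to $(\|u\|^2,\|u'\|^2,(u'')^2)$ with $u,u'\in\mathbb R^p$ and $u''\in\mathbb R$.*

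*Proof* Call $v,v'$ orthogonal if $G(v,v')=0$. Suppose that $f$ is a linear functional for which $f\circ G$ has rank greater than $24p$, and that at most $p+1$ vectors are given. We first find $p$ mutually orthogonal vectors, orthogonal to the given ones, at which $G$ takes a common value $w$ with $f(w)\ne0$.

The form $f\circ G$ is definite on a subspace of dimension greater than $12p$. In it, choose successively $3p-2$ nonzero vectors $v_j$, each orthogonal to the given vectors and to its predecessors. Each choice involves at most $12p-6$ linear conditions. After scaling, all the points $G(v_j)$ lie in the same one of the two planes $f=\pm1$.

By Tverberg's theorem [18], any $3p-2$ points of a plane can be split into $p$ classes whose convex hulls have a common point $w$. For each class, write $w=\sum_j\theta_jG(v_j)$ as a convex combination over that class. The $p$ vectors $\sum_j\sqrt{\theta_j}\,v_j$ have the required properties.

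Now choose $v_0$ with $g_0(v_0)\ne0$, and put $w_0=G(v_0)$. If $f\neq0$ and $f(w_0)=0$, then $f\circ G$ is not a multiple of $g_0$, so the construction applies. Use it first with such an $f$ and the given vector $v_0$, obtaining a value $w_1$. Use it again with an $f\ne0$ that annihilates $w_0$ and $w_1$, and with all $p+1$ vectors found so far, obtaining $w_2$.

The values $w_0,w_1,w_2$ are independent. On linear combinations of the $2p+1$ vectors, $G$ equals $(u'')^2w_0+\|u\|^2w_1+\|u'\|^2w_2$. ∎

**Theorem 5.1** *Let $\mathcal A\in\mathbb R^{n\times n\times n}$ have $Q\ne0$, and write $L,\rho,e$ for its parameters. Then*
$$2^{\sqrt\rho/2}\le L\le1+2\min\{4^e,(8n)^\rho\}.$$
*If $\dim W\ge3$, then also $e\le144\,L(\log_2L)^2$.*

*Proof* *Upper bounds.* Choose coordinates in which all components but $q_i$ depend only on $x_1,\dots,x_e$. Then $\nabla_\lambda C_i$ depends on $e$ variables, and $\nabla_xC_i$ has at most $e$ nonzero components. So $D(\nabla C_i)\le4^e$.

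Next choose coordinates adapted to the subspaces that define $\rho$. Every monomial of $C_i$ is then divisible by one of $\rho$ indeterminates $z$. Call the other $2n-\rho$ indeterminates $y$. The map $\nabla_zC_i$ has $D\le2^\rho$. The map $\nabla_yC_i$ has degree at most one in $y$, so Lemma 2.1(c,e) gives $D(\nabla_yC_i)\le2^\rho\binom{2n}\rho$. Thus $D(\nabla C_i)\le(8n)^\rho$. Proposition 3.1 gives both bounds.

*The lower bound.* With $s$ as in Lemma 5.1, repeated squaring and Lemma 4.2 give $L\ge2^s\ge2^{\sqrt\rho/2}$. In particular, $L\ge2$.

*The bound on $e$.* Let $W'\subseteq W$, of codimension $a$, vanish on $V'\subseteq\mathbb R^n$, of codimension $b$, where $a+b=\rho$. Let $P$ be the quadratic map given by a basis of $W'$.

Fix a vector $v$, and let $h$ be the rank of $P(v,\cdot)$ on $V'$. If $h\ge2$, choose $v_1,\dots,v_{h-1}\in V'$ such that the $P(v,v_j)$ are independent modulo $P(v)$. Since
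$$P\Big(zv+\sum_ju_jv_j\Big)=z^2P(v)+2\sum_jzu_jP(v,v_j),$$
the map $Q$ restricts to $(zu_1,\dots,zu_{h-1})$. Setting $z=u_1$ and using Lemma 4.3(a), we get $h\le L$. This also holds when $h\le1$. Let $v$ run through a basis of a complement of $V'$. It follows that $W'$ depends on at most $b(L+1)$ linear forms.

Put $p=\lfloor L/2\rfloor+2$. Then $p\ge3$, $2p-2>L$ and $24p\le36L$. Starting from $W'$, adjoin forms of $W$ of rank at most $24p$ for as long as this enlarges the space. The process stops after at most $a$ steps. The resulting space $W''$ depends on at most
$$b(L+1)+36aL\le36\rho L$$
linear forms, and every form in $W\setminus W''$ has rank greater than $24p$.

Suppose that $W''$ has codimension at least two. Take $g_1,g_2\in W$ independent modulo $W''$, and a nonzero $g_0\in W''$. If $W''=0$, take instead any $g_0\in W$ independent of $g_1,g_2$; this is possible because $\dim W\ge3$. Lemmas 5.2, 4.3(b) and 4.2 give $L\ge2p-2$, a contradiction.

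Hence $W''$ has codimension at most one, and $e\le36\rho L\le144L(\log_2L)^2$. ∎

The next corollary answers the question of [9] on constant exponents for structures that constrain only the tensor, provided there are at least three independent components.

**Corollary 5.1** *Let $\mathcal F$ be a family of tensors of arbitrary sizes, each with $\dim W\ge3$. Then $\sup_{\mathcal A\in\mathcal F}L(\mathcal A)<\infty$ if and only if $\sup_{\mathcal A\in\mathcal F}e(\mathcal A)<\infty$.*

Neither relation between $L$ and $e$ can be improved by much. A diagonal tensor with $K$ nonzero entries has $e\le K-1$ and $L\ge2^K$. The map $Q(x)=x_1x$ has $e\ge n-1$ and $\rho=1$, so that $L\le16n+1$.

Theorem 5.1 has two further consequences. First, consider the QCP of a three person game [1] in which one player has $s$ strategies. Outside that player's $s$ equations, every quadratic term contains one of that player's $s$ variables. Hence $\rho\le2s$, and $L$ is polynomial in $n$ for fixed $s$. Second, if $L(\mathcal A)>1+2(8n)^{4s^2}$, then Lemma 5.1 shows that $Q$ restricts to $s+1$ independent squares. A superpolynomial loss can therefore occur only when the tensor can also simulate long chains of squarings.

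## 6 Conclusions

The worst-case error bound exponent of a QCP is controlled by its tensor, independently of the ambient dimension. For every pattern that meets at least three slices, star packings determine it up to a fixed power. For tensors with at least three independent components, bounded essential rank is necessary and sufficient for a constant exponent.

Several points are not settled here. We have not optimized the powers $1/5$ and $33$, or determined the exact growth rate between $2^K$ and $5^K$. The upper bounds cover tensors with two slices or two independent components, but the two-sided characterizations are not claimed for them. The constants $\kappa$ are not estimated. Finally, Theorem 3.1 holds in every degree, so it applies to tensor and polynomial complementarity problems, but the matching combinatorial invariant in higher degree remains to be found.
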